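# The Necessity of Density Ratios: Optimality of the Learned MSPRT at Every Training Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that *density ratio matrix estimation* (DRME), followed by the *matrix sequential probability ratio test* (MSPRT), is an optimal way to learn an early classifier. The classical optimality of the MSPRT presupposes the true likelihood ratios, so it leaves open whether a directly trained stopping policy can do better on a finite training set. We answer this question by extracting density ratios from an arbitrary sequential test. For bounded per-frame likelihood ratios, we obtain three results. (i) On i.i.d. frames, the extracted scores retain all but an arbitrarily small fraction of the test's evidence (*evidence preservation*). (ii) On stationary, uniformly mixing data, every test with small error level $\alpha$ and delay $O(\log(1/\alpha))$ is matched by a learned MSPRT within a factor $1+\eta$ in delay (*optimality at every training size*). This takes $O(\log(1/\alpha))$ additional training frames, whatever the dimension of the data and the complexity of the test. (iii) For arbitrary families of i.i.d. sources, the minimax excess delay is determined, up to constants and an explicit calibration term, by the minimax risk of the log-sum-exp loss (*equivalence*). Sharp sample complexities for matching the oracle test follow.

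## 1 Introduction

An early classifier reads a time series frame by frame and decides both when to stop and what to predict. When the class distributions are known, this problem has a classical solution. The MSPRT stops once one class leads all others by a prescribed margin in log-likelihood ratio (LLR). As the error probabilities vanish, no equally accurate test is faster to first order [4, 5, 6].

Miyagawa and Ebihara [1] turned this solution into a learning method. They estimate the LLR matrix with the *log-sum-exp loss* (LSEL) and run the MSPRT on the estimate. They prove that the LSEL is consistent and report gains over recurrent and reinforcement-learning baselines.

However, neither theorem supports the method at a finite training size. On high-dimensional data, the estimated LLRs may be far from the true ones. In ordinary classification, learning a good decision can be much easier than learning the posterior. One might therefore expect some direct method to use scarce data better than any method that passes through density ratios.

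We show that there is no such method, by converting any test into density ratios. The obstacle is that the merit of a test lies in its small error probability $\alpha$, and far fewer than $1/\alpha$ sequences will typically exhibit no error at all. We therefore splice sequences together: $s$ sequences of length $T$ contain $s^T$ recombinations. Averaging the test's decision over them splits its evidence into per-frame terms. A deterministic inequality for softmax weights then shows that these terms generalize, with no bound on the complexity of the test.

We make three contributions.

1. We prove a constructive form of Wald's lower bound, which turns a test into per-frame scores (Theorem 3.1).
2. We prove that the learned MSPRT is first-order optimal among all learning methods at every training size, for multiclass and dependent data (Theorem 3.2).
3. We prove that excess delay and excess LSEL have the same minimax behavior, and we determine how much data is needed to match the oracle (Theorem 3.3 and Section 4).

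## 2 Related Work

**Early classification of time series.** Learned sequential probability ratio tests were developed in [2, 1] and combined with backward induction in [3]. Their guarantees concern the limit of infinite training data. Other methods learn the stopping decision directly [7, 8, 9]. Any such method may supply the competing test in Theorem 3.2.

**Testing with training data.** For a fixed finite alphabet, error exponents with training sequences are studied in [10] and, sequentially, in [11, 12]. Our calibration term corresponds to the first correction in the expansion of Gutman's divergence [10]. Hsu and Shekhar [13] construct sequential tests from a classifier under a separability condition and bound the necessary training size. Gerber, Han, and Polyanskiy [14] prove that classifier-based fixed-length tests attain minimax rates, or nearly so, in several specific families. Nachman and Thaler [15] compare per-sample and per-ensemble classifiers. To our knowledge, no earlier result compares the learned MSPRT with all learning methods on each individual distribution.

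**From many samples to one.** Our extraction is a multiplicative relative of the hybrid argument [17]. It uses an empirical version of the Doob martingale of a test, whose population version appears in [18]. Marcussen, Putterman, and Vadhan [16] reduce efficient distinguishability of product distributions to a single-sample problem. Their accuracy is additive in the acceptance probability, so resolving an error level $\alpha$ takes resources polynomial in $1/\alpha$. Our sample cost is logarithmic.

**Density ratio estimation.** We measure scores by the variational objective of [19, 20]. The softmax normalization in Section 3.3.3 is the one behind InfoNCE [21] and soft-rank e-values [22]. To enforce the matrix constraints of DRME, we adapt the boosting arguments of multicalibration and loss outcome indistinguishability [23, 24].

## 3 Density Ratio Matrix Estimation from Arbitrary Tests

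### 3.1 Log-Likelihood Ratio Matrix

Frames $x^{(1)},x^{(2)},\dots$ take values in a standard Borel space, and $X^{(1,t)}$ denotes the first $t$ of them. Under class $k\in[K]$, $K\ge2$, they form a stationary process with law $P_k$ and expectation $\mathbb E_k$. Fix $B\ge2$ and put $b:=\log B$. We make two assumptions.

- **(a)** For all $k,l,t$, the likelihood ratio of $X^{(1,t)}$ under $P_k$ and $P_l$ lies in $[B^{-t},B^t]$.
- **(b)** There is a nonincreasing function $\psi(u)\to0$ with $\psi(0)\le b$ such that
$$e^{-\psi(u)}P_k(E)P_k(F)\le P_k(E\cap F)\le e^{\psi(u)}P_k(E)P_k(F)$$
whenever $E$ depends on the frames up to time $t$ and $F$ on those after time $t+u$.

Assumption (b) holds with $\psi=0$ for i.i.d. frames. It also covers hidden Markov models with a positive finite transition matrix. We assume nothing about dimension, smoothness, or a model class.

A *window* is a fixed number of consecutive frames. Let $\lambda_{kl}$ be its true LLR and $I_{kl}:=\mathbb E_k\lambda_{kl}$. For a bounded score $g$ on windows, define
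$$J_{kl}(g):=\mathbb E_k g-\mathbb E_l e^{g}+1,\qquad D_{kl}(g):=I_{kl}-J_{kl}(g)=\mathbb E_k\big[e^{g-\lambda_{kl}}-1-(g-\lambda_{kl})\big].\tag{1}$$
The functional $J_{kl}$ is concave, $J_{kl}(0)=0$, and $D_{kl}\ge0$.

An *estimate* is a map $\hat\pi$ from windows to positive probability vectors. Its LLR matrix $\hat\lambda_{kl}:=\log(\hat\pi_k/\hat\pi_l)$ satisfies the DRME constraint $\hat\lambda_{kl}+\hat\lambda_{lm}=\hat\lambda_{km}$. The LSEL of [1] on one window is
$$L_{\rm LSEL}(\hat\pi):=\frac1K\sum_k\mathbb E_k\log\Big(1+\sum_{l\ne k}e^{-\hat\lambda_{kl}}\Big)=-\frac1K\sum_k\mathbb E_k\log\hat\pi_k .$$
Its excess over its minimum is $\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)$. Here $\pi$ is the true posterior under the uniform prior, and the expectation is under $K^{-1}\sum_kP_k$.

### 3.2 MSPRT

A *test* $\delta=(d,\tau)$ consists of a stopping time $\tau\ge1$ and a decision $d$ determined by $X^{(1,\tau)}$. When a test is the output of a learning method, we condition on its training data and random seed.

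**Definition 3.1 (Learned MSPRT).** Cut the stream into consecutive blocks of $N$ frames, and let $\hat\pi$ be an estimate on one block. Let $\hat\lambda_{kl}(X^{(1,t)})$ be the sum of $\log(\hat\pi_k/\hat\pi_l)$ over the blocks completed by time $t$. The MSPRT $(d^*,\tau^*)$ with thresholds $(a^*_{lk})$ stops as soon as some $k$ satisfies $\hat\lambda_{kl}(X^{(1,t)})\ge a^*_{lk}$ for all $l\neq k$, and it predicts that $k$.

Like the M-TANDEM formula of [1], this statistic is built from log posterior ratios on short windows. Our windows do not overlap.

### 3.3 Extracting Density Ratios from a Test

We first describe the extraction for i.i.d. frames. Let $\tau\le T$, and let $\varphi$ be a positive function of the decision, regarded as a function of $X^{(1,T)}$. The main example is $\varphi=\alpha+\mathbf 1\{d=k\}$. Take one sequence $X^{(1,T)}$ of class $k$ and $s$ sequences $(\xi_{1,i},\dots,\xi_{T,i})$, $i\in[s]$, of class $l$. Average $\varphi$ over all spliced continuations:
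$$h_t(X^{(1,t)}):=s^{-(T-t)}\sum_{i_{t+1},\dots,i_T\in[s]}\varphi\big(X^{(1,t)},\xi_{t+1,i_{t+1}},\dots,\xi_{T,i_T}\big).\tag{2}$$
With $\theta:=1-8B/s$, define single-frame scores
$$g_t(x):=\operatorname{clip}_{[-b,b]}\left(\theta\log\frac{h_t(X^{(1,t-1)},x)}{h_{t-1}(X^{(1,t-1)})}\right).\tag{3}$$
Note that $g_t\equiv0$ for $t>\tau$.

#### 3.3.1 Evidence Preservation

**Theorem 3.1 (Constructive Wald inequality).** *Suppose that the frames are i.i.d. and satisfy (a). For every test with $\tau\le T$ and every integer $s>8B^2$,*
$$\mathbb E\sum_{t=1}^{\tau}J_{kl}(g_t)\ \ge\ \Big(1-\frac{8B}{s}\Big)\big(\mathbb E_k\log\varphi-\log\mathbb E_l\varphi\big).$$

The proof is in Appendix A. Since $J_{kl}\le I_{kl}$, letting $s\to\infty$ and optimizing $\varphi$ recovers Wald's bound: $I_{kl}\mathbb E_k\tau$ is at least the divergence between the two laws of the decision. The theorem replaces the unknown true LLR in that bound by scores computed from the test. The number $s$ of sequences does not depend on $T$, on the error level, or on the signal strength.

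#### 3.3.2 Optimality at Every Training Size

**Theorem 3.2 (Optimality of the learned MSPRT).** *For all $A\ge1$, $B\ge2$, $\eta\in(0,1)$, and $\psi$, there are constants $N$ and $C$ with the following property. Let $(\alpha_{lk})_{l\ne k}$ be error levels with $L:=\min_{l\ne k}\log(1/\alpha_{lk})\ge C\log K$, and let $\beta\in(0,1/2)$. There is a procedure that receives any test $\delta$ as a black box, together with*
$$C\,(L+K)\log(K/\beta)$$
*frames per class in independent clips, and returns an estimate $\hat\pi$ on blocks of $N$ frames.*

*Consider any distributions satisfying (a) and (b) under which $P_l(d=k)\le\alpha_{lk}$ and $\mathbb E_k\tau\le AL$ for all $l\ne k$. With probability at least $1-\beta$, the resulting MSPRT with thresholds $a^*_{lk}=(1-\eta/10)^{-1}\log(1/\alpha_{lk})$ satisfies*
$$P_l(d^*=k)\le\alpha_{lk}\quad(l\ne k),\qquad \mathbb E_k\tau^*\le(1+\eta)\,\mathbb E_k\tau\quad(k\in[K]).$$
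*For i.i.d. frames, one may take $N=1$.*

The proof is in Appendix B. Apply the theorem to the output of any learning method, trained on any amount of data. The composition is a DRME method that meets the same error levels and is nearly as early on every class, even if both are far slower than the oracle. The constants do not depend on the test, and $N$ does not depend on the error levels. Thus neither short windows nor the matrix constraints cost anything to first order.

The LSEL is what reconciles the $K(K-1)$ extracted scores. If any entry of the current matrix is worse than its extracted counterpart, the discrepancy provides a descent direction for the LSEL.

#### 3.3.3 Equivalence of Delay and LSEL Risk

We next measure the distance to the oracle. In this subsection, frames are i.i.d., windows have one frame, $\alpha\le1/e$, and $L:=\log(1/\alpha)$.

To account for every entry of the matrix, we time each comparison separately. A *matrix test* is a family of stopping times $\tau_{kl}\in[T]\cup\{\infty\}$, where $\tau_{kl}$ is the time at which it declares "$k$ rather than $l$." An ordinary test with horizon $T$ defines one by setting $\tau_{kl}=\tau$ on $\{d=k\}$ and $\tau_{kl}=\infty$ otherwise.

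Let $\mathcal P$ be any family of $K$-tuples of frame distributions satisfying (a). A *learner* maps $M$ sequences of length $T$ per class to a matrix test. It has *level $\alpha$* if $P_l(\tau_{kl}\le T)\le\alpha$ for all $k\ne l$ throughout $\mathcal P$. Probabilities and expectations now include the training data. Define
$$W_{kl}:=I_{kl}\,\mathbb E_k[\tau_{kl}\wedge T]-L .$$
Then $W_{kl}/I_{kl}$ is the delay in excess of the oracle value $L/I_{kl}$, with an undecided comparison charged $T$ frames. For an ordinary two-class test, $\mathbb E_k[\tau_{kl}\wedge T]$ is within $\alpha T$ of the mean hitting time.

Let $W^*(M)$ be the minimax value, over level-$\alpha$ learners and over $\mathcal P$, of the average of $W_{kl}$ over all pairs. Let $\varepsilon^*(M)$ be the minimax expected excess LSEL of an estimate computed from the same data.

**Theorem 3.3 (Equivalence).** *Suppose that $8BL\le TI_{kl}\le AL$ for all $k\neq l$ throughout $\mathcal P$. There is a constant $C$, depending only on $A$ and $B$, such that for all $M$ and all integers $s>8B^2$:*

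1. $W^*(M+s)\le C\,\big(T\varepsilon^*(M)+L/s+1\big)$.
2. $T\varepsilon^*(M+s)\le C\,\big(W^*(M)+L/s+4\big)$.
3. *Suppose also that $\mathcal P$ contains a tuple that remains in $\mathcal P$ when any $P_l$ is replaced by $(1-\rho)P_l+\rho P_k$, for any $k\ne l$ and $0\le\rho\le\rho_0$. Then $W^*(M)+3\ge L/(CM)$ for $M\ge1/\rho_0$.*

*In the last case, after enlarging $C$, all $M$ above a constant depending on $B$ and $\rho_0$ satisfy*
$$\frac1C\Big(1+T\varepsilon^*(2M)+\frac LM\Big)\le W^*(M)+4\le C\Big(1+T\varepsilon^*(\lfloor M/2\rfloor)+\frac LM\Big).\tag{4}$$

The proof is in Appendix C. The condition on $T$ makes the horizon a constant multiple of the oracle delay. Part 2 is the necessity of DRME: a learner cannot approach the oracle unless the density ratios can be estimated.

The test in part 1 reserves $s$ sequences of each class. With $w:=e^{\hat\lambda_{kl}}+B/s$, it accumulates the log-sum-exp-normalized increments
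$$z_t:=\log\frac{(s+1)\,w(x^{(t)})}{w(x^{(t)})+\sum_{i=1}^s w(\xi_{t,i})}\tag{5}$$
until their sum reaches $L$. Its level is at most $\alpha$ however poor the estimate is.

## 4 Examples

Let $K=2$, and let $n=MT$ be the number of training frames per class. In both examples, the densities lie in $[1/2,2]$ relative to the uniform distribution, and $I_{12},I_{21}\ge I_0$ for a small constant $I_0$. We take $B=4$ and $T=\lceil32L/I_0\rceil$, and $M$ is above the constant in Theorem 3.3.

By Lemma C.1, the excess LSEL is comparable to the squared $L^2$ error of the LLR. Estimating both densities bounds this risk from above, and fixing one density bounds it from below. Hence the classical minimax rates for density estimation [26, 27] can be substituted into (4).

**Large alphabets.** On $m$ symbols, $\varepsilon^*\asymp\min\{1,m/n\}$. Therefore
$$W^*+4\ \asymp\ 1+L\min\{1,m/n\}+L^2/n .$$
As $\alpha\to0$, a bounded excess delay is achievable if and only if $n\gtrsim L(L+m)$.

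**Smooth densities.** Restrict the densities on $[0,1]^{d_x}$ to a $\gamma$-Hölder ball, large enough that some pair satisfies all the constraints strictly. Then $\varepsilon^*\asymp n^{-2\gamma/(2\gamma+d_x)}$, and
$$W^*+4\ \asymp\ 1+L\,n^{-2\gamma/(2\gamma+d_x)}+L^2/n .$$
A bounded excess delay is achievable if and only if $n\gtrsim L^{\max\{2,\ 1+d_x/(2\gamma)\}}$. Estimating the ratio is the bottleneck when $\gamma<d_x/2$. Controlling the error probability is the bottleneck when $\gamma>d_x/2$.

## 5 Conclusion

A good sequential test contains a good density ratio matrix, and a small amount of additional data suffices to recover it. The first-order optimality of the MSPRT therefore extends from known distributions to learned models at every training size. For i.i.d. frames, the remaining distance to the oracle is governed by the minimax risk of the LSEL and a calibration term.

# Appendix

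## A Proof of Theorem 3.1

We first prove a deterministic inequality. We then use it to prove a version of the theorem for dependent observations, which is also needed in Appendix B.

Let $H(z)=e^z$ on $[-b,b]$, continued outside this interval by its tangent lines. Thus $H'(z)$ is $e^z$ clipped to $[1/B,B]$.

**Lemma A.1 (Leave-one-out inequality).** *Let $s>8B^2$ and $\theta=1-8B/s$. For positive numbers $q_0,\dots,q_s$, put $z_i:=\log\big(sq_i/\sum_{j\ne i}q_j\big)$. Then*
$$\sum_{i=0}^sH(\theta z_i)\le s+1 .$$

*Proof.* Normalize $\sum_iq_i=1$ and write $m=s+1$. Then $q_i=e^{z_i}/(s+e^{z_i})$.

First suppose that all $q_i\le1/2$, so that $z_i\le\log s$. Define
$$G(z):=1+\frac{\theta m}{s}\Big(\frac{me^z}{s+e^z}-1\Big).$$
Since $\sum_iG(z_i)=m$, it suffices to prove $H(\theta z)\le G(z)$ for $z\le\log s$. Both sides equal $1$ at $z=0$. With $v=e^z$, their derivatives are $\theta H'(\theta z)$ and $\theta f(v)$, where $f(v):=v\,m^2/(s+v)^2$. We compare them on three ranges.

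- For $v\le1$, the AM–GM inequality gives $(s+v)/m\ge v^{1/m}$. Hence $f(v)\le v^{1-2/m}\le v^\theta\le H'(\theta z)$.
- For $1\le v\le4B$, we have $\log\frac{s+v}m\le\frac{v-1}m\le\frac{4B}m\log v$. Hence $f(v)\ge v^{1-8B/m}\ge v^\theta\ge H'(\theta z)$.
- For $4B\le v\le s$, we have $f(v)\ge v/4\ge B\ge H'(\theta z)$.

Integrating from $0$ proves the claim in this case.

Now suppose that one weight exceeds $1/2$. Write $q_0=1-r$ with $r<1/2$, and $q_i=rc_i$ for $i\ge1$. Increase $r$ to $1/2$, keeping the $c_i$ fixed. Along this path,
$$\frac{dz_0}{dr}=-\frac1{r(1-r)}\ge-\frac2r,\qquad \frac{dz_i}{dr}=\frac1{r(1-rc_i)}\ge\frac1r .$$
The derivative of $\sum_iH(\theta z_i)$ is therefore at least $\theta(s/B-2B)/r\ge0$. At $r=1/2$, the first case applies. ∎

**Lemma A.2 (Extraction).** *Let $y_1,\dots,y_n$ be random elements and $Q_1,\dots,Q_n$ probability measures. Suppose that the conditional law of $y_j$ given $y_{<j}$ has a density in $[1/B,B]$ with respect to $Q_j$. Let $\varphi(y_1,\dots,y_n)$ be bounded away from $0$ and $\infty$. Let $s>8B^2$, and draw all $\xi_{j,i}\sim Q_j$, $i\in[s]$, independently of each other and of $y$. Define $h_j$ and $g_j$ by (2) and (3), with $y$ in place of $X$. Then*
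$$\sum_{j=1}^n\mathbb E\Big[g_j(y_j)-\int e^{g_j}dQ_j+1\Big]\ge\theta\Big(\mathbb E\log\varphi(y)-\log\int\varphi\,d(Q_1\otimes\cdots\otimes Q_n)\Big).$$

*Proof.* Let $z_j(x):=\log\big(h_j(y_{<j},x)/h_{j-1}(y_{<j})\big)$. These terms telescope:
$$\sum_jz_j(y_j)=\log\varphi(y)-\log h_0 .$$
Every spliced sequence has law $\bigotimes_jQ_j$, so Jensen's inequality gives $\mathbb E\log h_0\le\log\int\varphi\,d\bigotimes_jQ_j$. It remains to prove, for each $j$,
$$\mathbb E\Big[\theta z_j(y_j)-g_j(y_j)+\int e^{g_j}dQ_j\Big]\le1 .\tag{6}$$

Condition on $y_{<j}$ and on all $\xi_{j',i}$ with $j'>j$. The function $F:=h_j(y_{<j},\cdot)$ is then fixed, and $h_{j-1}=s^{-1}\sum_{i=1}^sF(\xi_{j,i})$. Let $r$ be the conditional density of $y_j$, and draw an independent $\xi_{j,0}\sim Q_j$. The left side of (6) is the expectation of
$$r\cdot(\theta z_j-g_j)+e^{g_j},$$
evaluated at $\xi_{j,0}$. This is at most $H(\theta z_j(\xi_{j,0}))$: use $r\le B$ where $\theta z_j>b$, and $r\ge1/B$ where $\theta z_j<-b$.

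The variables $\xi_{j,0},\dots,\xi_{j,s}$ are exchangeable. Lemma A.1 with $q_i=F(\xi_{j,i})$ therefore gives $\mathbb E\,H(\theta z_j(\xi_{j,0}))\le1$. ∎

*Proof of Theorem 3.1.* Apply Lemma A.2 with $y_t=x^{(t)}$ and with $Q_t$ the frame law of class $l$. The function $g_t$ is independent of $x^{(t)}$, so the $t$-th summand equals $\mathbb E J_{kl}(g_t)$. Finally, $J_{kl}(g_t)=0$ for $t>\tau$. ∎

## B Proof of Theorem 3.2

For $R\ge1$, let $\mathcal S_R$ be the closed convex set of probability vectors with $q_k\le Rq_l$ for all $k,l$. Their entries lie in $[1/(RK),R/K]$. We use the following consequence of the Pythagorean inequality for I-projections [25]: if $q'$ minimizes $\mathrm{KL}(\cdot\|q)$ over $\mathcal S_R$, then
$$\mathrm{KL}(\pi\|q')\le\mathrm{KL}(\pi\|q)\qquad(\pi\in\mathcal S_R).\tag{7}$$

### B.1 Choice of Constants

Put $\zeta:=1-\eta/10$, $a_{lk}:=\log(1/\alpha_{lk})$, and $T:=\lceil20AL/\eta\rceil$. For large $C$, we have $Ke^{-L}\le\eta/20$. Markov's inequality then gives
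$$P_k(\tau\le T,\ d=k)\ge\zeta .\tag{8}$$
By (a), $P_k(\tau\le t,d=k)\le B^t\alpha_{lk}$ for every $t$. Taking $t=T$ and $t=\lfloor L/(2b)\rfloor$ yields, respectively,
$$a_{lk}\le(b+1)T,\qquad \mathbb E_k\tau\ge L/(4b).\tag{9}$$
In particular, $T/a_{lk}$ and $T/\mathbb E_k\tau$ are bounded in terms of $A,B,\eta$, and $a_{lk}/\mathbb E_k\tau\ge1/A$.

Let $\epsilon>0$ be a small constant depending only on $A,B,\eta$. It is specified in Section B.4. Choose the remaining constants in the following order.

1. Choose $u$ with $\psi(u)\le\epsilon$ and $4b(e^{\psi(u)}-1)\le\epsilon/4$.
2. Choose $N>u$ with $(u+5)b/N\le\epsilon/4$. Put $B':=B^{N+3}$ and $b':=\log B'\le4Nb$.
3. Choose $s>8B'^2$ so that $\theta:=1-8B'/s$ satisfies $(1-\theta)(b+1)\le\epsilon/4$.
4. Choose $C$ sufficiently large in terms of all these constants.

Call the first $u$ frames of a block its *gap* and the other frames its *window*. From now on, $J_{kl}$, $\pi$, and $\hat\pi$ refer to this window. Given the earlier blocks, the law of a window has a density in $[e^{-\psi(u)},e^{\psi(u)}]$ with respect to its stationary law. Hence, for $|g|\le b'$,
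$$\big|\mathbb E_k[g\mid\text{earlier blocks}]-\mathbb E_kg\big|\le(e^{\psi(u)}-1)b'\le\epsilon N/4 .\tag{10}$$

For i.i.d. frames, take $u=0$ and $N=1$ instead. All losses below that arise from gaps, leftover frames, and dependence are then absent.

### B.2 A Score for Each Pair

Fix $k\ne l$, and write $a=a_{lk}$ and $n=\lfloor T/N\rfloor$. Divide $X^{(1,T)}$ into pieces, listed in the order

window 1, gap 1, window 2, gap 2, …, window $n$, gap $n$, leftover frames.

Each window is listed before the gap that precedes it in time. Let $Q_j$ be the class-$l$ marginal law of the $j$-th piece.

Under $P_k$, the conditional density of a piece, given the pieces listed earlier and with respect to $Q_j$, is bounded as follows.

- For a window or the leftover piece, it lies within a factor $B^{N+1}$ of $1$, by (a) and (b).
- For a gap, it lies within a factor $B^{u+3}$ of $1$. Indeed, the joint law of the earlier blocks, the gap, and the next window is within a factor $B^2$ of the product of their laws. The joint law of the earlier blocks and that window is within a factor $B$ of the product. Passing from class $k$ to class $l$ contributes $B^u$.

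Thus Lemma A.2 applies with $B'$ in place of $B$. Take $\varphi=\alpha_{lk}+\mathbf 1\{\tau\le T,d=k\}$. Applying (b) at the at most $2n$ junctions gives $\bigotimes_jQ_j\le B^{2n}P_l$. Together with (8), this shows
$$\mathbb E_k\log\varphi-\log\int\varphi\,d\bigotimes\nolimits_jQ_j\ \ge\ \zeta a-\log2-2nb .$$

As in (1), each summand in Lemma A.2 is at most the expected divergence of the conditional law from $Q_j$. A gap therefore contributes at most $(u+3)b$, and the leftover piece at most $(N+1)b$.

Let $g_i$ be the score of window $i$. It vanishes if $\tau\le(i-1)N$. Let $\nu$ be the number of indices $i\le n$ with $\tau>(i-1)N$, and put $Y:=\sum_{i\le\nu}J_{kl}(g_i)$. Using (10), (9), and the choice of constants,
$$\mathbb EY\ \ge\ \theta\zeta a-\log2-(N+1)b-n(u+5)b-n\epsilon N/4\ \ge\ \zeta a-\epsilon T .$$
Moreover, $|Y|\le(b'+B')T$, $\nu\ge1$, and $N\nu\le\min\{T,\tau+N\}$.

Repeat this construction independently $O(\log(K/\beta))$ times. By Hoeffding's inequality, with probability at least $1-\beta/2$, the following holds for all pairs simultaneously: the average of $Y$ is at least $\zeta a-2\epsilon T$, and the average of $N\nu$ is at most $\mathbb E_k\tau+2\epsilon T$.

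Let $\bar g_{kl}$ be the average of all the scores $g_i$, $i\le\nu$, from all repetitions. Then $|\bar g_{kl}|\le b'$. For $\epsilon$ small enough that the numerator below is positive, concavity gives
$$J_{kl}(\bar g_{kl})\ \ge\ N\,\frac{\zeta a_{lk}-2\epsilon T}{\mathbb E_k\tau+2\epsilon T}.\tag{11}$$
All pairs can share the same data. This stage uses $O(L\log(K/\beta))$ frames per class.

### B.3 A Single Matrix by LSEL Descent

Start with the uniform estimate $\hat\pi$. For each pair $k\ne l$ and each of the three functions $f\in\{\hat\lambda_{kl}-\bar g_{kl},\,1,\,-1\}$, define
$$\Gamma_{kl}(f):=\mathbb E_l\big[e^{\hat\lambda_{kl}}f\big]-\mathbb E_kf .$$
In each round, estimate all these numbers to accuracy $\epsilon$ from fresh windows. Stop if every estimate is at most $2\epsilon$. Otherwise, select $k,l,f$ whose estimate exceeds $2\epsilon$, so that $\Gamma_{kl}(f)\ge\epsilon$. Put
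$$v_k:=-f,\qquad v_l:=e^{\hat\lambda_{kl}}f,\qquad v_j:=0\quad(j\ne k,l).$$
Replace $\hat\pi$ by the probability vector proportional to $(\hat\pi_je^{\kappa v_j})_j$, and then by its I-projection onto $\mathcal S_{B'}$. Here $\kappa:=\epsilon/(4B'V^2)$ and $V:=2b'B'$.

We have $|v_j|\le V$, $\kappa V\le1$, and $\sum_j\hat\pi_jv_j=0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the multiplicative update changes the LSEL by
$$\mathbb E\log\sum_j\hat\pi_je^{\kappa v_j}-\frac\kappa K\Gamma_{kl}(f)\ \le\ \frac{2B'\kappa^2V^2-\kappa\epsilon}{K}\ =\ -\frac{\kappa\epsilon}{2K}.$$
The true posterior lies in $\mathcal S_{B'}$, so the projection does not increase the LSEL, by (7).

The initial excess LSEL is at most $b'$. As long as the estimates are accurate, there are thus at most $1+2Kb'/(\kappa\epsilon)$ rounds, and we cap the procedure at that number. By Hoeffding's inequality, $O(\log(K/\beta))$ windows per class and round make all estimates accurate with probability at least $1-\beta/2$. This stage uses $O(K\log(K/\beta))$ frames per class.

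At termination, all $\Gamma_{kl}(f)\le3\epsilon$. The choices $f=\pm1$ give
$$\big|\mathbb E_le^{\hat\lambda_{kl}}-1\big|\le3\epsilon .\tag{12}$$
For $f=\hat\lambda_{kl}-\bar g_{kl}$, convexity gives $e^{\hat\lambda_{kl}}-e^{\bar g_{kl}}\le e^{\hat\lambda_{kl}}f$. Hence $J_{kl}(\hat\lambda_{kl})\ge J_{kl}(\bar g_{kl})-3\epsilon$, and (12) implies
$$\mathbb E_k\hat\lambda_{kl}\ge J_{kl}(\bar g_{kl})-6\epsilon .\tag{13}$$

### B.4 Error Probabilities and Delay

Fix an outcome of the procedure for which (11)–(13) hold. By (10), both the stationary and the conditional $P_k$-mean of a block increment $\hat\lambda_{kl}$ are at least
$$N\,\frac{\zeta a_{lk}-2\epsilon T}{\mathbb E_k\tau+2\epsilon T}-7\epsilon N\ \ge\ \mu_{kl}:=\frac{\zeta^2Na_{lk}}{\mathbb E_k\tau}\ \ge\ \frac N{2A}.\tag{14}$$
By the bounds following (9), the first inequality holds once $\epsilon$ is small in terms of $A,B,\eta$.

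**Errors.** Antisymmetry and (14) give $\mathbb E_l\hat\lambda_{kl}\le-N/(2A)$. Since $\hat\lambda_{kl}\ge-4Nb$, it follows that
$$P_l\big(\hat\lambda_{kl}\le-1/(4A)\big)\ge1/(16Ab).$$
The function $\omega(x):=\zeta e^x+1-\zeta-e^{\zeta x}$ is nonnegative, and it is strictly decreasing on $(-\infty,0]$. By (12),
$$\mathbb E_le^{\zeta\hat\lambda_{kl}}\le1+3\epsilon-\frac{\omega(-1/(4A))}{16Ab}\le1-\epsilon,$$
again for $\epsilon$ small in terms of $A,B,\eta$. This completes the choice of $\epsilon$.

Conditioning on the earlier blocks multiplies this expectation by at most $e^{\psi(u)}\le e^\epsilon$. Thus $\exp\big(\zeta\hat\lambda_{kl}(X^{(1,iN)})\big)$ is a $P_l$-supermartingale. By Ville's inequality, the statistic reaches $a^*_{lk}=a_{lk}/\zeta$ with probability at most $\alpha_{lk}$.

**Delay.** Let $i_0:=\lceil\mathbb E_k\tau/(\zeta^4N)\rceil$. For $i\ge i_0$, we have $a^*_{lk}\le\zeta i\mu_{kl}$, and therefore $i\mu_{kl}-a^*_{lk}\ge\eta i/(20A)$. The increments are bounded by $b'$. Azuma's inequality and a union bound over $l$ give $P_k(\tau^*>iN)\le Ke^{-ci}$, where $c>0$ depends only on $A,\eta,b'$.

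By (9), $i_0\ge L/(4bN)$. Since $L\ge C\log K$, a sufficiently large $C$ ensures
$$\mathbb E_k\tau^*\le Ni_0+NK\sum_{i\ge i_0}e^{-ci}\le\zeta^{-4}\,\mathbb E_k\tau+N+1\le(1+\eta)\,\mathbb E_k\tau .$$
The last step uses $\zeta^{-4}\le1+0.6\eta$ and (9). ∎

## C Proof of Theorem 3.3

We begin with two lemmas and then prove the three parts in order. We write $\asymp_B$ for equality up to factors depending only on $B$.

**Lemma C.1 (Comparison of losses).** *If $|g|\le b$, then $D_{kl}(g)\asymp_B\mathbb E(g-\lambda_{kl})^2$. If $\hat\pi$ takes values in $\mathcal S_B$, then*
$$\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\ \asymp_B\ \frac1{K(K-1)}\sum_{k\ne l}\mathbb E(\hat\lambda_{kl}-\lambda_{kl})^2 .$$
*The expectations are under $K^{-1}\sum_kP_k$.*

*Proof.* The first claim follows from (1), because $|g-\lambda_{kl}|\le2b$ and each class density is within a factor $B$ of the mixture density.

For the second, let $\Delta_k=\log(\hat\pi_k/\pi_k)$ and $\pi^t_k\propto\pi_ke^{t\Delta_k}$. Taylor's formula for $t\mapsto\log\sum_k\pi_ke^{t\Delta_k}$ gives
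$$\mathrm{KL}(\pi\|\hat\pi)=\frac12\int_0^1(1-t)\sum_{k,l}\pi^t_k\pi^t_l(\Delta_k-\Delta_l)^2\,dt .$$
Now use $\pi^t\in\mathcal S_B$ and $\Delta_k-\Delta_l=\hat\lambda_{kl}-\lambda_{kl}$. ∎

Fix a pair $k\ne l$ and drop its subscripts from $I,J,D,W$. Let $r$ be the per-frame likelihood ratio and $\chi^2:=\mathbb E_l(r-1)^2$. Since $r\le B$,
$$I\le\chi^2\le2BI,\qquad \mathbb E_l\sqrt r=1-\tfrac12\mathbb E_l(\sqrt r-1)^2\le1-\frac I{8B}.\tag{15}$$
Write $\sigma:=\tau_{kl}\wedge T$ and $p:=P_k(\tau_{kl}>T)$.

**Lemma C.2 (Undecided comparisons).** *Every level-$\alpha$ learner satisfies $Lp\le W+3$. In particular, $W\ge-3$.*

*Proof.* Let $\Lambda_t$ be the true LLR of the first $t$ test frames. Wald's identity gives $W=\mathbb E_k[\Lambda_\sigma-L]$.

On $\{\tau_{kl}\le T\}$, use $\Lambda_\sigma-L\ge-e^{L-\Lambda_\sigma}$. By a change of measure, this event contributes at least $-e^LP_l(\tau_{kl}\le T)\ge-1$.

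On its complement, use $\Lambda_T-L\ge L-2e^{L-\Lambda_T/2}$. By (15), $\mathbb E_ke^{L-\Lambda_T/2}\le e^{L-TI/(8B)}\le1$. This event contributes at least $Lp-2$. ∎

### C.1 From an Estimate to a Test

Take any estimate computed from $M$ sequences per class. By (7), we may assume that it takes values in $\mathcal S_B$. Condition on it and put $g=\hat\lambda_{kl}$. Let $\tau_{kl}$ be the first $t\le T$ at which the increments (5) sum to at least $L$.

The increments are i.i.d. and satisfy $|z_t|\le2b$. Under class $l$, exchangeability gives $\mathbb Ee^{z_t}=1$. Ville's inequality shows that the level is at most $\alpha$.

Rescaling $w$ does not change (5), so take $w=1+c(e^g-1)$ with $c=s/(s+B)$. Put $\kappa:=sc/(s+1)\ge1-2B/s$. For $0<y\le B$ and $w=1+c(y-1)$,
$$\log w-\frac{w-1}{s+1}\ge\kappa\log y .$$
Indeed, the difference vanishes at $y=1$, and its derivative is $\dfrac{c^2(y-1)(B-y)}{(s+1)wy}$.

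Apply $\log x\le x-1$ to the denominator of (5) divided by $s+1$. Under class $k$, this gives
$$\mathbb Ez_t\ge\mathbb E_k\Big[\log w-\frac{w-1}{s+1}\Big]-\kappa\,\mathbb E_l(e^g-1)\ge\kappa J(g).$$
Wald's identity now yields $\kappa(I-D(g))\,\mathbb E_k\sigma\le L+2b$. Using $\sigma\le T$ and averaging over the estimate, we obtain
$$W\le T\,\mathbb ED(g)+2ABL/s+2b .$$
Averaging over pairs and applying Lemma C.1 proves part 1.

### C.2 From a Test to an Estimate

Take a level-$\alpha$ learner. Conditionally on its output, apply Theorem 3.1 to the stopping time $\sigma$ and to $\varphi=\alpha+\mathbf 1\{\tau_{kl}\le T\}$. Then average over the training data, using Jensen's inequality for $\log\mathbb E_l\varphi$. This gives
$$\mathbb E\sum_{t\le\sigma}J(g_t)\ge\theta\,(L-Lp-\log2).$$
Since $I\,\mathbb E_k\sigma=W+L$, Lemma C.2 implies
$$\mathbb E\sum_{t\le\sigma}D(g_t)\le2W+4+8BL/s .$$

Let $t_0:=\lceil T/(4AB)\rceil$ and $\hat g_{kl}:=t_0^{-1}\sum_{t\le t_0}g_t$. By the Cauchy–Schwarz inequality and (15),
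$$P_k(\sigma<t_0)\le\sqrt{\alpha\,(1+\chi^2)^{t_0-1}}\le\alpha^{1/4}.$$
The functional $D$ is convex and nonnegative, and $D(0)=I$. Therefore
$$T\,\mathbb ED(\hat g_{kl})\le4AB\Big(2W+4+\frac{8BL}s\Big)+AL\alpha^{1/4}\le8AB\Big(W+3+\frac{4BL}s\Big).\tag{16}$$
The same $s$ additional sequences per class serve all pairs.

Set $\hat g_{kk}=0$. For each $x$, project the matrix $(\hat g_{kl}(x))$ in Euclidean norm onto the closed convex set
$$\{(v_k-v_l)_{k,l}:\ v\in\mathbb R^K,\ |v_k-v_l|\le b\text{ for all }k,l\}.$$
This set contains the true LLR matrix, so the total squared error does not increase. The projection is the LLR matrix of an estimate with values in $\mathcal S_B$. Averaging (16) over pairs and applying Lemma C.1 proves part 2.

### C.3 The Calibration Term

Let $P$ be the tuple in part 3. Let $P'$ replace $P_l$ by $P'_l=(1-\rho)P_l+\rho P_k$, where $\rho=1/(8ABM)$. Convexity gives $\mathrm{KL}(P_k\|P'_l)\le(1-\rho)I$. Bounding the divergence by the $\chi^2$-divergence and using (15) gives
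$$\mathrm{KL}(P_l\|P'_l)\le\frac{\rho^2\chi^2}{1-\rho}\le4B\rho^2I .$$

Compare two laws of the training data and the test frames up to $\sigma$: the tuple $P$ with test class $k$, and the tuple $P'$ with test class $l$. The event $\{\tau_{kl}\le T\}$ has probability $1-p$ under the first and at most $\alpha$ under the second. The chain rule and the data processing inequality yield
$$(1-\rho)(W+L)+4B\rho^2MTI\ \ge\ (1-p)L-\log2 .$$
Using $TI\le AL$, Lemma C.2, and $\rho\le1/2$, we obtain
$$2(W+3)\ge\rho L-4AB\rho^2ML=\frac{L}{16ABM}.$$
This holds for every pair at the same tuple $P$, which proves part 3.

The upper bound in (4) is part 1 with the sample split in half. The lower bound combines part 2 for $s=M$, part 3, and $W^*\ge-3$. ∎

## D Supplementary Discussion

**Assumptions.** Theorem 3.2 needs some restriction on dependence. If two classes differ only through correlations between distant frames, no short window distinguishes them. Assumption (a) is used throughout, and we do not treat unbounded LLRs. Theorem 3.3 is proved only for i.i.d. frames.

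**Ordinary tests with many classes.** Inequality (16) holds entry by entry. For an ordinary test, it is informative for each class and its hardest rival, since that pair determines the oracle delay. Entries for easy rivals need only be estimated coarsely, as reflected in (11).

**Computation.** The results concern the amount of data. The sum (2) has exponentially many terms, and the constants in Theorem 3.2 grow exponentially with $N$. Theorem 3.2 establishes the existence of an optimal DRME method. It does not assert that minimizing the LSEL over a particular architecture is optimal. Part 1 of Theorem 3.3, in contrast, applies to any estimate and needs only $s+1$ evaluations of $w$ per frame and pair.
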